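# Exact Conditions for Hazard Rate and Likelihood Ratio Ordering between Correlated Chi-Square and I.I.D. Parallel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a parallel system whose components are heterogeneous and dependent with a parallel system of i.i.d. gamma components. The dependent lifetimes follow the Krishnamoorthy–Parthasarathy multivariate gamma law, with an arbitrary positive definite $n\times n$ matrix $\Sigma$ and a shape $\alpha$ such that $2\alpha$ is an integer. The i.i.d. lifetimes have shape $\alpha$ and rate $\lambda$. We prove that the dependent system is larger in the hazard rate order if and only if it is larger in the usual stochastic order, and that this happens exactly when $\lambda\ge(\det\Sigma)^{-1/n}$. The likelihood ratio and reversed hazard rate orders are also equivalent, and hold exactly when $\lambda\ge n^{-1}\operatorname{tr}\Sigma^{-1}$. The first equivalence extends to squares of arbitrary norms of equal-sized blocks of a centered nonsingular Gaussian vector, whose covariance matrix may be random. The results give explicit hazard rate bounds for correlated exponential, Erlang, Rayleigh and Weibull components of this type.

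## 1. Introduction

A parallel system works until its last component fails. Its lifetime is therefore the largest order statistic $X_{n:n}$ of the component lifetimes $X_1,\dots,X_n$. When the components differ, one would like to bound the hazard rate of the system by that of a system with i.i.d. components.

For independent components, such a bound often costs no more than a bound on the survival function. Masoumifard (2019), extending earlier work on exponential and gamma lifetimes, gave conditions on the baseline of an exponentiated scale model under which both bounds are decided by a weighted geometric mean of the scale parameters.

That argument starts from the product formula for the distribution function of $X_{n:n}$. Components that share a load or an environment are dependent, and the product becomes an $n$-fold integral. We show that the equivalence survives in the classical model of correlated gamma lifetimes, for every nonsingular correlation matrix.

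### 1.1. Multivariate gamma model

Fix integers $n,\nu\ge1$ and put $\alpha=\nu/2$. Let $Q$ be a positive definite matrix of order $n\nu$, and write $q(z)=z^{\mathsf T}Qz$. Let $\xi=(\xi_1,\dots,\xi_n)$, with blocks $\xi_i\in\mathbb R^\nu$, have density
$$\pi^{-n\alpha}\sqrt{\det Q}\;e^{-q(z)},\tag{1}$$
and set $X_i=|\xi_i|^2$. If $Q=\lambda I$, the $X_i$ are i.i.d. gamma variables with shape $\alpha$ and rate $\lambda$.

If $Q=\Sigma^{-1}\otimes I_\nu$, then $(X_1,\dots,X_n)$ has Laplace transform
$$\det\bigl(I+\Sigma\operatorname{diag}(s_1,\dots,s_n)\bigr)^{-\alpha}.$$
This is the multivariate gamma law of Krishnamoorthy and Parthasarathy (1951), which we denote by $MG(\alpha,\Sigma)$. Write $\Sigma_{ij}=R_{ij}/\sqrt{\lambda_i\lambda_j}$ with $R_{ii}=1$. Then $X_i$ is gamma with shape $\alpha$ and rate $\lambda_i$, and $X_i,X_j$ have correlation $|R_{ij}|^2$. The case $n=2$, $\alpha=1$ is the bivariate exponential law of Downton (1970).

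For integer $\alpha$ we also allow a Hermitian $\Sigma$, by identifying $\mathbb R^\nu$ with $\mathbb C^\alpha$. In both the real and the Hermitian case, $\det Q=(\det\Sigma)^{-\nu}$ and the diagonal blocks of $Q$ are $(\Sigma^{-1})_{ii}I_\nu$. Other choices of $Q$ give correlated quadratic forms, as in Jensen (1970).

### 1.2. General model

Let $B$ be the Euclidean unit ball of $\mathbb R^\nu$, and let $\omega=\pi^\alpha/\Gamma(\alpha+1)$ be its volume. Let $A_1,\dots,A_n\subset\mathbb R^\nu$ be convex bodies of volume $\omega$ with the origin in their interiors, and put $\|y\|_i=\inf\{s>0:y\in sA_i\}$. The condition on the volumes is only a normalization, since scale factors can be absorbed in $Q$.

In the *general model*, $Q$ is a random positive definite matrix, $\xi$ has density (1) given $Q$, and
$$X_i=\|\xi_i\|_i^2,\qquad i=1,\dots,n.$$
We define
$$\lambda_g=\bigl(E\sqrt{\det Q}\bigr)^{1/(n\alpha)}\in(0,\infty],\qquad\text{and, for fixed }Q,\quad \lambda_a=\frac{\operatorname{tr}Q}{n\nu}.$$
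For fixed $Q$, these are the geometric and arithmetic means of its eigenvalues.

Throughout, $Y_1,\dots,Y_n$ are i.i.d. gamma variables with shape $\alpha$ and rate $\lambda$. We write $F_X,\bar F_X,f_X,r_X$ for the distribution, survival, density and hazard rate functions of $X_{n:n}$, and likewise for $Y_{n:n}$. Monotonicity is meant in the weak sense. The four orders that we use are:

- the usual stochastic order, $X_{n:n}\ge_{st}Y_{n:n}$, meaning $\bar F_X\ge\bar F_Y$;
- the hazard rate order, $X_{n:n}\ge_{hr}Y_{n:n}$, meaning $r_X\le r_Y$;
- the reversed hazard rate order, $X_{n:n}\ge_{rh}Y_{n:n}$, meaning that $F_X/F_Y$ is increasing;
- the likelihood ratio order, $X_{n:n}\ge_{lr}Y_{n:n}$, meaning that $f_X/f_Y$ is increasing.

The last order implies the middle two, and each of these implies the first (Shaked and Shanthikumar, 2007).

Our first result is that, in the general model,
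$$\lambda\ge\lambda_g\iff X_{n:n}\ge_{hr}Y_{n:n}\iff X_{n:n}\ge_{st}Y_{n:n}.\tag{2}$$
Our second result concerns Euclidean norms and a fixed $Q$ with scalar diagonal blocks, and so covers $MG(\alpha,\Sigma)$. It states that
$$\lambda\ge\lambda_a\iff X_{n:n}\ge_{lr}Y_{n:n}\iff X_{n:n}\ge_{rh}Y_{n:n}.\tag{3}$$
No condition is placed on the signs or sizes of the correlations. The proofs use the Gaussian representation, so shapes with $2\alpha\notin\mathbb N$ are not covered.

The main idea behind (2) is to split $f_X$ according to the component that fails last. The logarithmic derivative of each piece is determined by its value and an entropy. Both can be bounded one component at a time, even though the distribution function does not factor.

## 2. Preliminaries

This section collects the lemmas that we need. Their proofs are in the Appendix.

Let $G$ be a gamma variable with shape $\alpha$ and rate $1$, with distribution function $F$, density $f$ and reversed hazard rate $\tilde r=f/F$. For $x>0$, put
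$$L(x)=\int_0^1e^{-xu}\,\alpha u^{\alpha-1}du,\qquad m(x)=E(G\mid G\le x),\qquad v(x)=\operatorname{Var}(G\mid G\le x),$$
$$\kappa(x)=x-m(x),\qquad \delta(x)=-\log L(x)-m(x).$$
These functions extend continuously to $x=0$. Note that
$$F(x)=\frac{x^\alpha L(x)}{\Gamma(\alpha+1)},\qquad L(x)=\frac1\omega\int_Be^{-x|y|^2}dy .$$
We write $D=x\,d/dx$.

**Lemma 2.1.** *The following hold for every real $\alpha>0$.*

*(i) $D\log L=-m$ and $D\delta=v$.*

*(ii) $0<v<m<\alpha$ and $\kappa>0$.*

*(iii) The functions $m,\kappa,v$ are increasing, $m$ is concave, and $\tilde r$ is decreasing and convex.*

The next lemma says that, among strongly log-concave laws on convex bodies of a given volume, a normal law truncated to a centered ball has the largest entropy.

**Lemma 2.2.** *Let $A\subset\mathbb R^\nu$ be a convex body of volume $\omega$, let $M$ be positive definite with $\det M=c^\nu$, and let $V:\mathbb R^\nu\to\mathbb R$ be convex. If $\rho$ is the probability density on $A$ proportional to $\exp\{-y^{\mathsf T}My-V(y)\}$, then*
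$$\int_A\rho\log(\omega\rho)\ge\delta(c).$$

**Lemma 2.3.** *Let $A$ be a product of $k$ convex bodies in $\mathbb R^\nu$, each of volume $\omega$. Let $p(y)=(y-\mu)^{\mathsf T}M(y-\mu)$, where $M$ is positive definite and $\mu\in\mathbb R^{k\nu}$ is arbitrary. Put*
$$Z=\omega^{-k}\int_Ae^{-p},\qquad \bar p=\int_Ap\,e^{-p}\Big/\int_Ae^{-p}.$$
*Then, for every $x>0$ and with $\eta=\nu^{-1}\log\det(M/x)$,*
$$\log Z\le k\log L(x)-m(x)\eta,\tag{4}$$
$$-\log Z-\bar p\ge k\delta(x)+v(x)\eta.\tag{5}$$

Eliminating $\eta$ between (4) and (5) leads to the inequality behind (2).

**Lemma 2.4.** *In the general model, the ratio $\ell=f_X/f_Y$ satisfies $\ell(0+)=(\lambda_g/\lambda)^{n\alpha}$. If $\lambda\ge\lambda_g$, then $\ell$ is continuously differentiable and*
$$t\,\ell'(t)\ge\Bigl(1+\frac{v(\lambda t)}{\kappa(\lambda t)}\Bigr)\ell(t)\log\ell(t),\qquad t>0.\tag{6}$$

The remaining two lemmas are used for (3).

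**Lemma 2.5.** *Let $c>0$ and $h\in\mathbb R^\nu$. The law on $B$ with density proportional to $e^{-c|y|^2+\langle h,y\rangle}$ has a covariance matrix $C(h)$ satisfying*
$$C(h)\preceq\frac{m(c)}{\nu c}\,I\preceq\frac1{2c}\,I .$$

**Lemma 2.6.** *Suppose that $Q$ is fixed, that its diagonal blocks are $d_1I_\nu,\dots,d_nI_\nu$, and that $X_i=|\xi_i|^2$. Then*
$$\frac{tf_X'(t)}{f_X(t)}\ge n\alpha-1-\lambda_at-(n-1)\,m(\lambda_at),\qquad t>0.\tag{7}$$

## 3. Comparison of $X_{n:n}$ from dependent and i.i.d. samples

The closest earlier results concern independent components.

- For exponential components, Dykstra et al. (1997) proved $X_{n:n}\ge_{hr}Y_{n:n}$ when $\lambda$ is the arithmetic mean of the rates. Khaledi and Kochar (2000) lowered this to the geometric mean. Bon and Păltănea (2006) and Yu (2016) treated the other order statistics.
- Balakrishnan and Zhao (2013) obtained the geometric mean bound for gamma components with shape at most one.
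- Masoumifard (2019) established the equivalence of the two orders for a class of exponentiated scale models. It includes generalized gamma baselines, under a restriction on their shapes.
- Yu (2009) proved analogues of (2) and (3) for a sum of independent gamma variables. For half-integer shapes, this corresponds to $n=1$ in Section 1.1.

For dependent components, the available comparisons are mostly sufficient conditions stated in terms of a copula or its generator; see Das and Kayal (2020), Arab et al. (2026) and Torrado (2026). For $MG(\alpha,\Sigma)$, Royen (2014) bounds $F_X$ from below by the product of the marginals, which is the opposite direction to ours.

The implication $\lambda\ge\lambda_g\Rightarrow X_{n:n}\ge_{st}Y_{n:n}$ for $MG(\alpha,\Sigma)$ follows by a standard conditioning argument from Anderson's (1955) inequality. The substance of the next theorem is the hazard rate order.

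**Theorem 3.1.** *Let $X_1,\dots,X_n$ follow the general model of Section 1.2, and let $Y_1,\dots,Y_n$ be i.i.d. gamma variables with shape $\alpha=\nu/2$ and rate $\lambda$. The following statements are equivalent:*

*(i) $\lambda\ge\lambda_g$;*

*(ii) $X_{n:n}\ge_{hr}Y_{n:n}$;*

*(iii) $X_{n:n}\ge_{st}Y_{n:n}$.*

**Proof.** (i) ⇒ (ii). By (6), $\ell'>0$ wherever $\ell>1$. Hence there is $t^*\in[0,\infty]$ such that $\ell(t)\le1$ for $t\le t^*$ and $\ell$ is increasing on $(t^*,\infty)$.

For $t\le t^*$, we have $f_X(t)\le f_Y(t)$ and $\bar F_X(t)\ge\bar F_Y(t)$, so $r_X(t)\le r_Y(t)$. For $t>t^*$,
$$\bar F_X(t)=\int_t^\infty\ell f_Y\ge\ell(t)\bar F_Y(t),$$
which gives the same conclusion.

(ii) ⇒ (iii) holds for all lifetimes.

(iii) ⇒ (i). By Lemma 2.4, $F_X(t)/F_Y(t)\to(\lambda_g/\lambda)^{n\alpha}$ as $t\downarrow0$. Under (iii) this limit is at most one. □

The equivalence is a property of the dependence structure, and does not follow from the marginals alone.

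**Example 3.1.** Let $n=2$, $\alpha=\lambda=1$, and let $(X_1,X_2)$ have the Farlie–Gumbel–Morgenstern distribution function $F(x_1)F(x_2)\{1-\bar F(x_1)\bar F(x_2)\}$. Then
$$\frac{\bar F_X}{\bar F_Y}=1+\frac{F^2\bar F}{1+F}.$$
This ratio exceeds one and tends to one at infinity. So the usual stochastic order holds and the hazard rate order fails. □

### 3.1. Correlated generalized gamma components

Increasing transformations preserve the orders, so Theorem 3.1 also applies to powers of the lifetimes. If $W$ is gamma with shape $\alpha$ and rate $\mu^p$, then $W^{1/p}$ is generalized gamma, with density proportional to $t^{p\alpha-1}e^{-(\mu t)^p}$. The case $\alpha=1$ is the Weibull law with shape $p$.

**Corollary 3.1.** *Let $2\alpha\in\mathbb N$ and $p>0$. Suppose that $(T_1^p,\dots,T_n^p)\sim MG(\alpha,\Sigma)$, with marginal rates $\mu_i^p$ and a nonsingular correlation matrix $R$. Let $S_1,\dots,S_n$ be i.i.d. generalized gamma variables with parameters $\alpha,p,\mu$. Then*
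$$\mu\ge\Bigl(\prod_{i=1}^n\mu_i\Bigr)^{1/n}(\det R)^{-1/(np)}\iff T_{n:n}\ge_{hr}S_{n:n}\iff T_{n:n}\ge_{st}S_{n:n}.$$

Thus dependence changes the classical geometric mean only through the number $\det R$.

### 3.2. Random environments and standby subsystems

Suppose that the environment produces positive random rates $\Lambda_1,\dots,\Lambda_n$, with any joint law. Given these rates, let the lifetimes be multivariate gamma with $2\alpha\in\mathbb N$ and a nonsingular correlation matrix $R$. By Theorem 3.1, each of the two orders holds exactly when
$$\lambda^{n\alpha}\ge(\det R)^{-\alpha}\,E\prod_{i=1}^n\Lambda_i^\alpha .$$

Next, let each $X_i$ be the lifetime of a cold standby subsystem with $k$ units. Assume that all $nk$ units are independent and exponential, with arbitrary rates. This is the case of a diagonal $Q$ with $\nu=2k$, and $\lambda_g$ is the geometric mean of the $nk$ rates.

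**Remark 3.1.** In the general model with $\lambda_g<\infty$, for all $t>0$ and $s\ge0$,
$$r_X(t)\le\frac{n\lambda_gf(\lambda_gt)F(\lambda_gt)^{n-1}}{1-F(\lambda_gt)^n},\qquad
P(X_{n:n}>t+s\mid X_{n:n}>t)\ge\frac{1-F(\lambda_g(t+s))^n}{1-F(\lambda_gt)^n}.$$
For no system can $\lambda_g$ be replaced by a smaller number.

**Example 3.2.** Take three exponential components with rates $1.5,\,2,\,3.5$ and $R_{ij}=2^{-|i-j|}$. Then $\det R=9/16$, so $\lambda_g=(56/3)^{1/3}\approx2.653$. Ignoring the dependence would give $10.5^{1/3}\approx2.190$. By Theorem 3.1, that value bounds neither the hazard rate nor the survival function for all $t$. □

## 4. Comparisons in the likelihood ratio order

The condition $\lambda\ge\lambda_g$ is not enough for the two remaining orders.

**Example 4.1.** Let $Q$ be fixed and let $X_i=|\xi_i|^2$. If $U$ is uniform on $B^n$, then
$$\frac{F_X(t)}{F_Y(t)}=\Bigl(\frac{\lambda_g}\lambda\Bigr)^{n\alpha}\frac{Ee^{-tq(U)}}{L(\lambda t)^n}
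=\Bigl(\frac{\lambda_g}\lambda\Bigr)^{n\alpha}\Bigl\{1+\frac{n\alpha}{\alpha+1}(\lambda-\lambda_a)t+O(t^2)\Bigr\}\tag{8}$$
as $t\downarrow0$, because $U$ has mean zero and covariance matrix $I/(\nu+2)$.

For Downton's law with unit rates and $R_{12}=0.6$, we have $\lambda_g=1.25$ and $\lambda_a=1.5625$. If $1.25\le\lambda<1.5625$, the hazard rate order holds and the reversed hazard rate order fails. □

For independent exponential components, Kochar and Xu (2007) proved the likelihood ratio order at the arithmetic mean of the rates; see also Mao and Hu (2010). Zhao and Balakrishnan (2014) treated independent gamma components with shape at most one. The next theorem shows that, under dependence too, (8) is the only obstruction.

**Theorem 4.1.** *Let $X_i=|\xi_i|^2$, where $\xi$ has density (1) with a fixed $Q$ whose diagonal blocks are multiples of $I_\nu$. Let $Y_1,\dots,Y_n$ be as in Theorem 3.1. The following statements are equivalent:*

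*(i) $\lambda\ge\lambda_a$;*

*(ii) $X_{n:n}\ge_{lr}Y_{n:n}$;*

*(iii) $X_{n:n}\ge_{rh}Y_{n:n}$.*

*In particular, for $MG(\alpha,\Sigma)$ with $2\alpha\in\mathbb N$, both orders hold exactly when*
$$\lambda\ge\frac1n\operatorname{tr}\Sigma^{-1}=\frac1n\sum_{i=1}^n\lambda_i\,(R^{-1})_{ii}.$$

**Proof.** The density $f_Y(t)$ is proportional to $t^{n\alpha-1}e^{-\lambda t}L(\lambda t)^{n-1}$. Therefore
$$\frac{tf_Y'(t)}{f_Y(t)}=n\alpha-1-\lambda t-(n-1)\,m(\lambda t).$$
Since $m$ is increasing, Lemma 2.6 shows that (i) implies (ii). Statement (ii) always implies (iii), and (iii) implies (i) by (8). □

For the system of Example 3.2, this threshold is $10/3$.

## Appendix

We use two classical inequalities.

*The Prékopa–Leindler inequality* (see Gardner, 2002). Let $0<\tau<1$. If nonnegative measurable functions on $\mathbb R^k$ satisfy $g(\tau y+(1-\tau)y')\ge g_1(y)^\tau g_2(y')^{1-\tau}$ for all $y,y'$, then
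$$\int g\ge\Bigl(\int g_1\Bigr)^\tau\Bigl(\int g_2\Bigr)^{1-\tau}.$$
In particular, marginals of log-concave functions are log-concave.

*The affine isoperimetric inequality* (Schneider, 2014, Section 10.5). Let $K\subset\mathbb R^\nu$ be a convex body of volume $\omega\varrho^\nu$, with a smooth boundary of positive Gauss curvature $\mathcal K$. Then
$$\int_{\partial K}\mathcal K^{1/(\nu+1)}dS\le\nu\omega\,\varrho^{\nu(\nu-1)/(\nu+1)}.\tag{9}$$
For $\nu=1$ we set $\mathcal K=1$, and both sides equal $2$.

Three of the techniques below have precedents. Artstein-Avidan et al. (2012) used (9) to obtain a different entropy inequality. The sign of the third moment in Lemma 2.5 is a one-site case of the GHS inequality of Ellis et al. (1976). The use of Prékopa–Leindler with a quadratic gain in Lemma 2.6 goes back to Maurey (1991).

### Proof of Lemma 2.1

Given $G\le x$, the ratio $G/x$ has density proportional to $u^{\alpha-1}e^{-xu}$ on $(0,1)$. Differentiation gives $D\log L=-m$ and $Dm=m-v$, and (i) follows.

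Clearly $v>0$ and $\kappa>0$. Put $\varepsilon=x\tilde r(x)=D\log F$. Then
$$\varepsilon=\alpha-m=\alpha e^{-x}/L>0 .$$
The last expression gives $D\varepsilon=-\varepsilon\kappa$. Hence $m-v=Dm=\varepsilon\kappa>0$. This proves (ii) and shows that $m$ is increasing. Also $D\kappa=\kappa+v>0$, and
$$Dv=D(m-\varepsilon\kappa)=\varepsilon(\kappa^2-v).$$

Since $\tilde r=\varepsilon/x$ is decreasing, $F$ is log-concave. Given $G\le x$, the variable $W=x-G$ therefore has a log-concave survival function, so
$$P(W>s+s')\le P(W>s)\,P(W>s').$$
Integrating over $s,s'>0$ gives $EW^2\le2(EW)^2$, that is, $v\le\kappa^2$. Thus $v$ is increasing, and $x^2m''=-Dv\le0$.

Finally, $\tilde r=(\alpha-m)\cdot x^{-1}$ is a product of two positive, decreasing, convex functions, and so is convex. □

### Proof of Lemma 2.2

After a volume-preserving linear map, we may take $M=cI$. Absorbing a constant in $V$, we write $\omega\rho=e^{-U}$, where $U=c|y|^2+V$ on $A$ and $U=\infty$ elsewhere. Define $\varrho(s)$ by $\operatorname{vol}\{U\le s\}=\omega\varrho(s)^\nu$. We claim that
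$$0\le\varrho(s')^2-\varrho(s)^2\le\frac{s'-s}{c},\qquad s<s'.\tag{10}$$

We first prove (10) for a smooth function $U$ on all of $\mathbb R^\nu$ with $\nabla^2U\succeq2cI$. Fix $s>\min U$ and put $K=\{U\le s\}$. For $y\in\partial K$, let $\varrho_y=|\nabla U(y)|/(2c)$. Every $z\in K$ satisfies
$$0\ge U(z)-U(y)\ge\langle\nabla U(y),z-y\rangle+c|z-y|^2 .$$
So $K$ lies in a ball of radius $\varrho_y$, and hence $\varrho_y\ge\varrho=\varrho(s)$. Also, each principal curvature at $y$ is at least $2c/|\nabla U(y)|=1/\varrho_y$. These two facts give
$$\varrho_y^{-1}\le\mathcal K(y)^{1/(\nu+1)}\varrho^{-2/(\nu+1)}.$$
By the coarea formula and (9),
$$\nu\omega\varrho^{\nu-1}\varrho'=\int_{\partial K}\frac{dS}{2c\varrho_y}\le\frac{\nu\omega}{2c}\,\varrho^{\nu-2}.$$
Thus $(\varrho^2)'\le1/c$. Since $\varrho$ is continuous and vanishes for $s\le\min U$, (10) follows.

For the original $U$, let $U_j$ be $c|y|^2$ plus the convolution of $V+j\operatorname{dist}(\cdot,A)$ with a smooth even probability density supported in $j^{-1}B$. Each $U_j$ is smooth, with $\nabla^2U_j\succeq2cI$, and $U_j\to U$ off $\partial A$. By Jensen's inequality $U_j\ge c|y|^2+V$, so the sets $\{U_j\le s\}$ are uniformly bounded. The set $\{U=s\}$ is null, by strict convexity. Hence the volumes converge, and (10) passes to the limit.

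By (10), the function $\varrho^2$ rises continuously from $0$ to $1$. Let $\psi(u)=\inf\{s:\varrho(s)^2\ge u\}$ for $0<u<1$. Again by (10), $\psi(u)-cu$ is increasing. The law of $U$ under the uniform measure on $A$ is the law of $\psi$ under $\mathsf P(du)=\alpha u^{\alpha-1}du$.

Put $g=e^{-\psi}$ and $g_0=e^{-cu}/L(c)$. Both are probability densities with respect to $\mathsf P$, and $g/g_0$ is decreasing. Therefore $\int ug\,d\mathsf P\le\int ug_0\,d\mathsf P=m(c)/c$. Gibbs' inequality now gives
$$\int_A\rho\log(\omega\rho)=\int g\log g\,d\mathsf P\ge\int g\log g_0\,d\mathsf P\ge-\log L(c)-m(c).\qquad\square$$

### Proof of Lemma 2.3

Complete the square in the blocks $y_k,y_{k-1},\dots,y_1$, in this order. We obtain
$$p=\sum_{j=1}^kp_j,\qquad p_j=(y_j-\mu_j)^{\mathsf T}M_j(y_j-\mu_j).$$
Here $\mu_j$ is an affine function of $y_1,\dots,y_{j-1}$, each $M_j$ is a constant positive definite matrix, and $\prod_j\det M_j=\det M$. With $c_j=(\det M_j)^{1/\nu}$, we have $\sum_j\log(c_j/x)=\eta$.

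Among sets of volume $\omega$, the integral of $e^{-p_j}$ in $y_j$ is largest on a sublevel set of $p_j$, where it equals $\omega L(c_j)$. Integrating out $y_k,\dots,y_1$ in turn gives $Z\le\prod_jL(c_j)$. By Lemma 2.1, $\log L$ is a concave function of $\log x$ with slope $-m$. Its tangent line at $x$ yields (4).

Let $\rho$ be the probability density on $A$ proportional to $e^{-p}$. The conditional density of $y_j$ given $y_1,\dots,y_{j-1}$ is proportional, on the $j$th body, to
$$e^{-p_j}\int\exp\Bigl(-\sum_{l>j}p_l\Bigr)dy_{j+1}\cdots dy_k ,$$
where the integral is over the remaining bodies. This integral is positive and log-concave in $y_j$, so Lemma 2.2 applies with $c=c_j$. By the chain rule for entropy,
$$-\log Z-\bar p=\int_A\rho\log(\omega^k\rho)\ge\sum_j\delta(c_j).$$
By Lemma 2.1, $\delta$ is a convex function of $\log x$ with slope $v$. This yields (5). □

### Proof of Lemma 2.4

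*Step 1: the density.* Let $\sigma_i$ be the law of $y/\|y\|_i$ for $y$ uniform on $A_i$. In the polar coordinates $y=\sqrt s\,\theta$ with $\theta\in\partial A_i$, Lebesgue measure is $\omega\alpha s^{\alpha-1}ds\,\sigma_i(d\theta)$. Put $k=n-1$ and
$$\Phi_i(y;t)=\omega^{-k}\int_{\prod_{j\ne i}A_j}e^{-tq(z)}\Big|_{z_i=y}\prod_{j\ne i}dz_j .$$
Split according to the index at which the maximum is attained; ties have probability zero. This gives
$$f_X(t)=\frac{\alpha t^{n\alpha-1}}{\Gamma(\alpha+1)^n}\,E\Bigl[\sqrt{\det Q}\,\sum_{i=1}^n\int\Phi_i(\theta;t)\,\sigma_i(d\theta)\Bigr].\tag{11}$$
For the i.i.d. system, the bracket equals $n\lambda^{n\alpha}e^{-x}L(x)^k$, where $x=\lambda t$.

Let $Q_{-i}$ be $Q$ without its $i$th block row and column. Let $S_i$ be the Schur complement of $Q_{-i}$ in $Q$, so that $\det Q=\det S_i\det Q_{-i}$. Given $Q$, the block $\xi_i$ has density $\pi^{-\alpha}\sqrt{\det S_i}\,e^{-y^{\mathsf T}S_iy}$. Integrating out the radius shows that
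$$\tilde\sigma_i(d\theta)=\sqrt{\det S_i}\,(\theta^{\mathsf T}S_i\theta)^{-\alpha}\sigma_i(d\theta)$$
is a probability measure.

From now on, $E$ also averages over an independent uniform index $i$ and over $\theta\sim\tilde\sigma_i$. Then (11) becomes $\ell(t)=E\beta(t)$, where
$$\beta(t)=w\,\frac{\Phi_i(\theta;t)}{e^{-x}L(x)^k},\qquad w=\lambda^{-n\alpha}(\theta^{\mathsf T}S_i\theta)^\alpha\sqrt{\det Q_{-i}},\qquad Ew=\Bigl(\frac{\lambda_g}{\lambda}\Bigr)^{n\alpha}.$$
As $t\downarrow0$ we have $\Phi_i\uparrow1$, so $\ell(0+)=Ew$.

Assume now that $Ew\le1$. Since $\Phi_i$ and $t\,\partial_t\Phi_i$ are bounded by one in absolute value, $\ell$ is continuously differentiable and $\ell'=E\beta'$.

*Step 2: one piece.* Fix $Q,i,\theta,t$, and evaluate $L,m,v,\kappa,\delta$ at $x$. On the set $z_i=\theta$ we have $tq=a+p$, where $a=t\,\theta^{\mathsf T}S_i\theta$ and $p$ is as in Lemma 2.3 with $M=tQ_{-i}$. In the notation of that lemma,
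$$\Phi_i=e^{-a}Z,\qquad \frac1\alpha\log w=\log\frac ax+\eta .$$
If $n=1$, take $Z=1$ and $\bar p=\eta=0$.

By (4) and the inequality $x-a\le-x\log(a/x)$,
$$\log\frac\beta w=x-a+\log Z-k\log L\le-x\log\frac ax-m\eta=\kappa\eta-\frac x\alpha\log w.\tag{12}$$
By (5) and the definition of $\delta$,
$$\frac{t\beta'}\beta=x+km-a-\bar p\ge x-a+\log Z-k\log L+v\eta=\log\frac\beta w+v\eta.\tag{13}$$
Inequality (12) bounds $\eta$ from below. Substituting this bound in (13) gives
$$t\beta'\ge C_1\,\beta\log\frac\beta w+C_2\,\beta\log\beta,\qquad C_1=1-\frac{v(x-\alpha)}{\alpha\kappa},\quad C_2=\frac{vx}{\alpha\kappa}.\tag{14}$$
The coefficients depend only on $x$, and $C_1+C_2=1+v/\kappa$. Both are positive, because $0<v<\alpha$ and $\kappa>\max(0,x-\alpha)$.

*Step 3: averaging.* By the log-sum inequality and Jensen's inequality,
$$E\Bigl[\beta\log\frac\beta w\Bigr]\ge\ell\log\frac{\ell}{Ew}\ge\ell\log\ell,\qquad E[\beta\log\beta]\ge\ell\log\ell .$$
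Taking expectations in (14) proves (6). □

### Proof of Lemma 2.5

Let $\psi(\tau)=\log\int_Be^{-c|y|^2+\tau y_1}dy$. Then $C(h)$ is the Hessian of $\psi(|h|)$. For $h\ne0$, each of its eigenvalues is $\psi''(|h|)$ or $\psi'(|h|)/|h|$. Moreover,
$$\psi'(0)=0,\qquad C(0)=\psi''(0)I,\qquad \psi''(0)=\frac{m(c)}{\nu c}<\frac1{2c}.$$
It therefore suffices to show that $\psi'''(\tau)\le0$ for $\tau\ge0$.

The number $\psi'''(\tau)$ is the third central moment of the density $\rho(s)\propto e^{\tau s-V(s)}$ on $(-1,1)$, where $V$ is even and
$$V'(s)=2cs\,\bigl\{1+\tilde r_0(c(1-s^2))\bigr\}.$$
Here $\tilde r_0$ is the gamma reversed hazard rate with shape $(\nu-1)/2$, and $\tilde r_0=0$ if $\nu=1$. By Lemma 2.1, the factor in braces is positive, increasing and convex on $[0,1)$. So $V''(s)$ is increasing in $|s|$.

Let $b\in[0,1)$ be the mean of $\rho$. The function $\log\rho(b+u)-\log\rho(b-u)$ vanishes at $u=0$. It is concave on $[0,1-b)$, since its second derivative is $V''(b-u)-V''(b+u)\le0$. For $u\ge1-b$ we have $\rho(b+u)=0$.

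Hence $g(u)=\rho(b+u)-\rho(b-u)$ is nonnegative before some $u_0\ge0$ and nonpositive after it. Since $\int_0^\infty ug(u)\,du=0$,
$$\psi'''(\tau)=\int_0^\infty u(u^2-u_0^2)\,g(u)\,du\le0.\qquad\square$$

### Proof of Lemma 2.6

For $n=1$, (7) is an equality, so let $n\ge2$. Replacing $Q$ by $tQ$, we may take $t=1$. Let $\sigma$ be the uniform law on $\partial B$, and put
$$\Phi_i(y)=\Phi_i(y;1),\qquad Z_i=\int\Phi_i\,d\sigma,\qquad Z=\frac1\omega\int_B\Phi_i(y)\,dy .$$
The number $Z$ does not depend on $i$.

Let $E_i$ denote expectation under the law on $\{z_i\in\partial B,\ z_j\in B\text{ for }j\ne i\}$ with density proportional to $e^{-q}$. By (11), we must prove that
$$\frac{\sum_iZ_i\,E_iq}{\sum_iZ_i}\le\lambda_a+(n-1)\,m(\lambda_a).\tag{15}$$
For fixed $i$, let $b=b(\theta)=E_i(z\mid z_i=\theta)$. Then $E_iq=E_iq(z-b)+E_iq(b)$, and we bound the two terms separately.

*Step 1: the fluctuation.* In this step, expectations are conditional on $z_i=\theta$. With $h_j=-2\sum_{l\ne j}Q_{jl}z_l$,
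$$Eq(z-b)=\sum_{j\ne i}E\langle z_j-b_j,\ d_jz_j-h_j/2\rangle .$$
Given the other blocks, $z_j$ has the law of Lemma 2.5 with $c=d_j$ and $h=h_j$. Let $\mu(h)$ be the mean of that law, so that $\nabla\mu=C$. The $j$th term equals
$$d_j\,E\operatorname{tr}C(h_j)+E\langle\mu(h_j)-b_j,\ d_j\mu(h_j)-h_j/2\rangle .$$
By Lemma 2.5, the first part is at most $m(d_j)$.

For the second part, let $h_j'$ be an independent copy of $h_j$, and put $\Delta=h_j-h_j'$. Then $\mu(h_j)-\mu(h_j')=\bar C\Delta$, where $\bar C$ is an average of $C$ along a segment, so $0\preceq\bar C\preceq I/(2d_j)$. The second part is therefore
$$\tfrac12E\,\Delta^{\mathsf T}(d_j\bar C^2-\bar C/2)\Delta\le0 .$$
Averaging over $\theta$ gives
$$E_iq(z-b)\le\sum_{j\ne i}m(d_j).\tag{16}$$

*Step 2: the conditional mean.* The function
$$H(c)=\int_0^1e^{c(1-u)}\,\alpha u^{\alpha-1}du$$
is strictly increasing and convex. We claim that
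$$H\bigl(E_iq(b)\bigr)\le Z/Z_i\le H(d_i).\tag{17}$$

With the other blocks fixed, $e^{d_iu}$ times the $\sigma$-average of $e^{-q}$ over $z_i=\sqrt u\,\theta$ is a constant multiple of $\int\cosh(\sqrt u\langle h_i,\theta\rangle)\,d\sigma$. This is increasing in $u$. Hence, for $0\le u\le1$,
$$\int\Phi_i(\sqrt u\,\theta)\,d\sigma\le e^{d_i(1-u)}Z_i .$$
Integrating against $\alpha u^{\alpha-1}du$ gives the right inequality in (17).

For the left inequality, fix $\theta$ and $0\le s<1$. Put $\tau=(1+s)/2$, so that $4\tau(1-\tau)=1-s^2$. Take $z,z'\in B^n$ with $z_i=\theta$ and $z_i'=-\theta$. The point $z''=\tau z+(1-\tau)z'$ lies in $B^n$ and has $z_i''=s\theta$. We have
$$q(z'')=\tau q(z)+(1-\tau)q(z')-\tau(1-\tau)q(z-z'),\qquad q(z-z')\ge4b^{\mathsf T}Q(z-z')-4q(b).$$
Therefore
$$e^{-q(z'')}\ge e^{-(1-s^2)q(b)}\Bigl[e^{-q(z)+4(1-\tau)b^{\mathsf T}Qz}\Bigr]^\tau\Bigl[e^{-q(z')-4\tau b^{\mathsf T}Qz'}\Bigr]^{1-\tau}.$$

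By symmetry, the slice $z_i=-\theta$ has the same mass as the slice $z_i=\theta$, and its mean is $-b$. By Jensen's inequality, the two brackets have integrals over their slices of at least
$$\omega^{n-1}\Phi_i(\theta)e^{4(1-\tau)q(b)}\qquad\text{and}\qquad\omega^{n-1}\Phi_i(\theta)e^{4\tau q(b)}.$$
The Prékopa–Leindler inequality now gives
$$\Phi_i(s\theta)\ge\Phi_i(\theta)\,e^{(1-s^2)q(b)}.$$
Put $s=\sqrt u$ and integrate over $u$ and $\theta$. We get $Z\ge Z_i\,E_iH(q(b))$, and the convexity of $H$ completes the proof of (17).

*Step 3: summation.* Define $c_i$ by $H(c_i)=Z/Z_i$. By (17), $0\le E_iq(b)\le c_i\le d_i$. Together with (16) and $m(c_i)\le m(d_i)$, this gives
$$E_iq\le c_i+\sum_{j\ne i}m(d_j)\le\kappa(c_i)+\sum_{j=1}^nm(d_j).$$
The weight $Z_i=Z/H(c_i)$ is a decreasing function of $c_i$, whereas $\kappa$ is increasing. By Chebyshev's sum inequality, the left side of (15) is at most
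$$\frac1n\sum_i\kappa(c_i)+\sum_jm(d_j)\le\frac1n\sum_i\kappa(d_i)+\sum_jm(d_j)=\lambda_a+\frac{n-1}n\sum_jm(d_j).$$
Since $m$ is concave, (15) follows. □
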